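# Weighted Context Free Grammars Have No Observable Hankel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning rests on a matrix of observable statistics whose rank is small when the target has few states. We prove that no such matrix exists for Weighted Context Free Grammars with more states than symbols. Take any matrix whose entries are bounded-degree polynomials in the probabilities of polynomially many strings of polynomial length. On almost every probabilistic grammar with $n\ge|\Sigma|^{1+\gamma}$ states, its rank is $1-o(1)$ times the largest rank it takes on an arbitrary function. The exponent is sharp. The proof shows that every matrix of linear statistics can be reduced, with little loss of rank, to copies of an ordinary flattening.

## 1 Introduction

A function on strings is computed by a weighted automaton with $n$ states exactly when its Hankel matrix has rank at most $n$ (Carlyle and Paz, 1971; Fliess, 1974). The entries of this matrix are observable, and spectral algorithms recover the automaton by factorizing it (Hsu et al., 2009; Bailly et al., 2009). The rank bound holds however small the alphabet is.

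Weighted Context Free Grammars (WCFG) also have a low-rank Hankel matrix, but its entries refer to brackets. It can be estimated from parsed data (Cohen et al., 2012). For plain strings, Hsu et al. (2012) take linear combinations of observable moments, which handles restricted grammars with at most as many states as symbols. Parley et al. (2026) use local statistics for a family of grammars of uniform depth.

Bailly et al. (2013) asked whether spectral methods can reach general WCFG. They treated the bracket statistics as missing entries, searched for a low-rank completion, and left open whether a polynomial method with identifiability guarantees exists. The direct route to such a method would be a better Hankel matrix, with no missing entries. It might use longer strings, discontinuous contexts, marginals, signed combinations, or products of statistics.

Our main contribution is to close this route. Once the number of states exceeds the size of the alphabet by a small power, every such matrix has essentially the same rank on a typical grammar as on a function with no structure at all (Theorem 3). No complexity assumption is needed. With fewer states than symbols the bigram matrix already has low rank, so the frontier for observable matrices lies at $n=|\Sigma|^{1+o(1)}$.

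The closest earlier work is in algebraic complexity, where a WCFG restricted to one length is a noncommutative circuit. Limaye et al. (2016) showed that small circuits can have full rank for *flattenings*, the matrices obtained by dividing the positions between rows and columns. Efremenko et al. (2018) and Garg et al. (2019) considered all linear matrices. They compared the largest rank with the rank on product tensors, and bounded the ratio by roughly $d^{\lfloor L/2\rfloor}$ for $d$ symbols and length $L$. We compare it with the rank on grammars that have $2Ld$ states, and bound the ratio by $(60\log d)^L$. The reason is a structure theorem (Theorem 1): flattenings with alphabets of unequal sizes, as used by Limaye et al. (2021), are universal among linear matrices up to this factor.

The scope of the result should be kept in mind. It concerns exact rank, and excludes a drop by any fixed fraction. It does not exclude algorithms that use a vanishing fraction of the rank, the sizes of singular values, or special families of grammars. Thus it does not settle whether some polynomial algorithm learns almost every WCFG. It shows that the mechanism behind spectral learning is unavailable unless hidden entries are introduced.

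Section 2 defines the grammars, and Section 3 analyzes observable matrices. Section 4 gives the main theorems, and Section 5 their consequences. Proofs are in Appendix A.

**Notation** The alphabet $\Sigma$ has $d\ge2$ symbols. We write $\mathcal F_L$ for the space of real functions on nonempty strings of length at most $L$. Functions on $\Sigma^\ell$ are identified with tensors in $(\mathbb R^d)^{\otimes\ell}$. On matrices, $\otimes$ is the Kronecker product. Logarithms are in base 2, and vector spaces are real and finite-dimensional.

## 2 Weighted Context Free Grammars

### 2.1 Weighted and Probabilistic Grammars

A WCFG with $n$ states is a tuple $G=\langle\alpha,\{\beta_\sigma\},A\rangle$, with $\alpha,\beta_\sigma\in\mathbb R^n$ and $A\in\mathbb R^{n\times n^2}$. It computes $g_G(x)=\alpha^\top\beta_G(x)$, where $\beta_G(\sigma)=\beta_\sigma$ and, for $|x|>1$,

$$\beta_G(x)=\sum_{\substack{x=x_1x_2\\ x_1,x_2\in\Sigma^+}}A\big(\beta_G(x_1)\otimes\beta_G(x_2)\big).$$

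The coordinates of $\beta_G$ are the *inside functions* of the states.

A probabilistic grammar (PCFG) has nonnegative weights, with $\alpha$ summing to one and the rules of each state summing to one. The PCFG with $n$ states form a product of simplices. "Almost every" refers to Lebesgue measure on this set or, for WCFG, on the whole parameter space.

### 2.2 Grammars with One Bracketing

Take a binary tree with $\ell$ ordered leaves, and give each node a space of dimension at most $d$. Give each internal node a linear map from its space to the tensor product of its children's spaces. Give leaf $j$ a linear map from its space to a space $V_j$. Applying these maps to a vector at the root produces an element of $V_1\otimes\dots\otimes V_\ell$, which we call a *tree tensor*. Tree tensors are closed under scaling and under linear maps on the individual $V_j$.

Let $\mathcal T\subseteq\mathcal F_L$ consist of the tree tensors with $V_j=\mathbb R^d$ and $\ell\le L$, extended by zero to other lengths. Each is computed by a WCFG with at most $(2L-1)d$ states, one for each basis vector at each node.

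For $S\subseteq\{1,\dots,\ell\}$, the *flattening* $F_S(f)$ arranges a tensor $f$ as a matrix. Positions in $S$ index the rows, and the other positions index the columns. The next lemma is a version, for unequal alphabets, of the observation of Limaye et al. (2016).

**Lemma 1.** *Let $1\le t_1,\dots,t_\ell\le d$, and put $p=\prod_{j\in S}t_j$ and $q=\prod_{j\notin S}t_j$. Some tree tensor $f\in\mathbb R^{t_1}\otimes\dots\otimes\mathbb R^{t_\ell}$ has $\operatorname{rank}F_S(f)\ge2^{-\ell}\min(p,q)$.*

The proof is in Section A.1.

## 3 Observable Matrices

A *statistic* is a linear functional on $\mathcal F_L$. An *observable matrix of degree $D$*, for $D\ge1$, is a map $f\mapsto M(f)$ whose entries are polynomials of degree at most $D$ in statistics of $f$. There is no restriction on its size or coefficients. Its *maximal rank* is

$$\rho(M)=\max_{f\in\mathcal F_L}\operatorname{rank}M(f).$$

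Degree one includes the prefix-suffix matrix $f(xy)$, the context-substring matrix $f(xyz)$, all marginals, and all linear combinations of these. Higher degree allows products, Kronecker products and contractions, with any rearrangement of the entries.

### 3.1 Covers and Degenerations

A *pencil* is a linear map $M$ from $V_1\otimes\dots\otimes V_\ell$ to the linear maps $X\to Y$. When $\ell=0$ it is a single matrix.

A *cover* of $M$ is a pair of subspaces $U\subseteq X$ and $W\subseteq Y$ such that $M(f)U\subseteq W$ for all $f$. For weights $p,q>0$, the *cost* of a pair is $p\dim W+q\operatorname{codim}U$. Let $\nu_{p,q}(M)$ be the least cost of a cover. Then $\rho(M)\le\nu_{1,1}(M)$. The number $\nu_{1,1}$ is the noncommutative rank (Fortin and Reutenauer, 2004).

We say that $M$ *degenerates* to a pencil $N$ on $V_1'\otimes\dots\otimes V_\ell'$ if $N$ is a limit of pencils

$$f\mapsto P\,M\big((g_1\otimes\dots\otimes g_\ell)f\big)\,Q,\tag{1}$$

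where $P$, $Q$ and $g_j:V_j'\to V_j$ are linear. This relation is transitive.

Given a pencil $M'$ on $V'$, we can add a position to it in two ways. For $v\in\mathbb R^t$ and $h\in V'$, put

$$\mathrm{Col}_t(M')(v\otimes h)=v\otimes M'(h),\qquad \mathrm{Row}_t(M')(v\otimes h)=v^\top\otimes M'(h).$$

Both operations preserve degenerations of $M'$.

### 3.2 Reduction to a Flattening

The key step is that one position of an arbitrary pencil can be moved entirely to the rows or entirely to the columns.

**Lemma 2.** *Let $M$ be a pencil on $V\otimes V'$ with $1\le\dim V\le d$. Let $p,q>0$ and $\kappa=\nu_{p,q}(M)/(30\log d)$. There are an integer $1\le t\le d$ and a pencil $M'$ on $V'$ such that one of the following holds:*

- *$M$ degenerates to $\mathrm{Col}_t(M')$, and $\nu_{pt,q}(M')\ge\kappa$.*
- *$M$ degenerates to $\mathrm{Row}_t(M')$, and $\nu_{p,qt}(M')\ge\kappa$.*

*The degeneration acts as the identity on $V'$.*

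The proof is in Section A.2. Applying the lemma at each position gives the structure theorem.

**Theorem 1.** *Every pencil $M$ on $(\mathbb R^d)^{\otimes\ell}$ degenerates to a pencil $f\mapsto F_S(f)\otimes T$ on $\mathbb R^{t_1}\otimes\dots\otimes\mathbb R^{t_\ell}$, where $1\le t_j\le d$, the matrix $T$ is constant, and*

$$\min\Big(\prod_{j\in S}t_j,\ \prod_{j\notin S}t_j\Big)\operatorname{rank}T\ \ge\ \frac{\rho(M)}{(30\log d)^\ell}.$$

*Consequently, every matrix $M(f)$ that is linear in $f\in\mathcal F_L$ satisfies*

$$\rho(M)\le\Gamma\max_{g\in\mathcal T}\operatorname{rank}M(g),\qquad\Gamma=\lceil L(60\log d)^L\rceil.\tag{2}$$

The proof is in Section A.3.

## 4 The Rank of Observable Matrices on WCFG

### 4.1 Short Strings

A WCFG can add up several tree tensors with different bracketings. This removes the factor $\Gamma$ from (2), and extends the bound to polynomial entries.

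**Lemma 3.** *Let $M$ be an observable matrix of degree $D$ on $\mathcal F_L$, and let $0<\varepsilon<1$. Some sum $g$ of at most $(8\Gamma)^{2D/\varepsilon}$ elements of $\mathcal T$ has $\operatorname{rank}M(g)\ge(1-\varepsilon)\rho(M)$.*

The proof is in Section A.4. It expands a Schur complement to bounded order, an idea from the rank approximation algorithm of Bläser et al. (2018).

**Theorem 2.** *Let $M$ be an observable matrix of degree $D$ on $\mathcal F_L$, let $0<\varepsilon<1$, and suppose that*

$$n\ \ge\ 2Ld\,(1000\log d)^{2DL/\varepsilon}.$$

*Then almost every WCFG and almost every PCFG $G$ with $n$ states satisfies*

$$\operatorname{rank}M(g_G)\ge(1-\varepsilon)\rho(M).\tag{3}$$

The proof is in Section A.5. For strings of bounded length, $d\cdot\operatorname{polylog}d$ states are therefore enough.

### 4.2 Long Strings

For automata, a small alphabet is compensated by using longer strings. This does not help for WCFG, as long as the number of statistics is polynomial. The reason is that any polynomial-size set of long strings can be interpolated by a bounded number of factors taken from a small grammar.

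The *concatenation product* of two functions is $(\phi\psi)(x)=\sum_{x=x_1x_2}\phi(x_1)\psi(x_2)$. Identify $\Sigma$ with $\{1,\dots,d\}$, and give a string the code $c(x)=\sum_ix_i(d+1)^{i-1}$. Distinct strings have distinct codes. Fix integers $k\ge1$ and $B\ge2$ with $B^k>L$, and define

$$\mathcal M=\{aB^j:1\le a<B,\ 0\le j<k\},\qquad \Delta=\mathcal M\times\{0,\dots,dB-1\}.$$

For $(m,e)\in\Delta$, let $Z_{m,e}(x)=c(x)^e$ if $|x|=m$, and $0$ otherwise.

**Lemma 4.** *The $Z_{m,e}$ are the inside functions of a WCFG with $|\Delta|\le kdB^2$ states. On any set of at most $B^k$ nonempty strings of length at most $L$, every function is a linear combination of concatenation products of at most $k(k+1)$ of them.*

The proof is in Section A.6. Treating $\Delta$ as a new alphabet reduces long strings to short ones, and gives the main result.

**Theorem 3.** *Fix $C,D\ge1$ and $0<\gamma,\varepsilon<1$. There is an $n_0$ such that the following holds for all $n\ge n_0$. Let the entries of $M$ be polynomials of degree at most $D$ in a common set of at most $n^C$ statistics on $\mathcal F_L$. Assume one of these conditions:*

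- *(a) Each statistic is the weight of one string, $L\le n^C$, and $d\le n^{1-\gamma}$.*
- *(b) The statistics are arbitrary, and $dL\le n^{1-\gamma}$.*

*Then (3) holds for almost every WCFG and almost every PCFG with $n$ states.*

The proof is in Section A.7. Case (b) covers statistics, such as marginals, that sum over exponentially many strings.

## 5 Consequences

### 5.1 Spectral Learning

The dependence on the alphabet is sharp. The $d\times d$ bigram matrix $f(\sigma\sigma')$ has maximal rank $d$. On a WCFG its entries are $\alpha^\top A(\beta_\sigma\otimes\beta_{\sigma'})$, so its rank is at most $n$. Hence (3) fails whenever $n<(1-\varepsilon)d$.

Choosing the matrix after seeing the data does not help, provided that it comes from a countable family, such as the matrices with rational coefficients. A countable union of null sets is null. So almost every grammar satisfies (3) simultaneously for all members of the family that meet the hypotheses.

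The Hankel theorem for automata has two directions: a small model gives low rank, and low rank gives a small model. For WCFG these cannot both hold, even with a large polynomial loss in the number of states.

**Corollary 1.** *In the setting of Theorem 3(a) with $\varepsilon=1/2$, let $M$ depend on the weights of a set $\mathcal S$ of strings. Suppose that $M$ has rank at most $r$ on a set of $n$-state PCFG of positive measure. Suppose also that every $f$ with $\operatorname{rank}M(f)\le2r$ agrees on $\mathcal S$ with a WCFG with $n'$ states. Then $n'^3+n'd+n'\ge|\mathcal S|$.*

*Proof.* Theorem 3 gives $\rho(M)\le2r$. So the polynomial map from the parameters of $n'$-state grammars to $\mathbb R^{\mathcal S}$ is onto. Comparing dimensions gives the bound. □

The model that such a rank condition guarantees thus needs as many parameters as the table it summarizes. The completed matrix of Bailly et al. (2013) avoids this conclusion because its hidden entries are unknowns.

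### 5.2 Arithmetic Circuits

A *rank method* proves a circuit lower bound with a matrix, linear in the coefficients of a polynomial, whose rank is much larger on a hard polynomial than on any small circuit (Efremenko et al., 2018).

**Corollary 2.** *Let $M$ be linear on the homogeneous real polynomials of degree $L$ in $d$ variables, commuting or not. For $0<\varepsilon<1$, some polynomial with a circuit of size $O(Ld^3)(1000\log d)^{2L/\varepsilon}$ attains at least $1-\varepsilon$ times the maximal rank of $M$.*

*Proof.* Map $f\in\mathcal F_L$ to the polynomial $\sum_{|x|=L}f(x)x$, and apply Lemma 3. Each tree tensor has a circuit of size $O(Ld^3)$, and $8\Gamma\le(1000\log d)^L$. □

For $L=O(\log d/\log\log d)$, a constant-factor gap in rank therefore cannot prove a superpolynomial lower bound. In contrast, explicit noncommutative lower bounds of $d^{\Omega(L)}$ have recently been proved by other means (Raz, 2026, and the independent works cited there).

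## 6 Conclusions

Observable matrices reveal the states of an automaton over any alphabet. For typical WCFG, they stop doing so when the number of states passes $|\Sigma|^{1+o(1)}$. Beyond this point a learner needs something other than a low-rank matrix of bounded-degree string statistics. Matrix completion is one candidate. Whether it can be carried out in polynomial time for almost every grammar remains open.

## A Proofs

### A.1 Proof of Lemma 1

Round each $t_j$ down to a power of two. This reduces $\min(p,q)$ by a factor of at most $2^\ell$, and the resulting tensor can be padded with zeros. For powers of two, we obtain rank exactly $\min(p,q)$ by induction on $\ell$.

If all positions lie on the same side of $S$, then $\min(p,q)=1$, and any nonzero product tensor will do. Otherwise, two adjacent positions $j,j+1$ lie on opposite sides. Assume $t_j\ge t_{j+1}$, the other case being symmetric.

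Replace these two positions by one of dimension $t_j/t_{j+1}$, on the side of $j$. Both $p$ and $q$ are divided by $t_{j+1}$. Let $f'$ be the tree tensor given by induction. Index a basis of $\mathbb R^{t_j}$ by pairs $(a,b)$ with $a\le t_j/t_{j+1}$ and $b\le t_{j+1}$. Expand the new leaf into two leaves by the map

$$e_a\mapsto\sum_be_{(a,b)}\otimes e_b.$$

The result is a tree tensor $f$. Up to the order of rows and columns, $F_S(f)$ is the Kronecker product of the flattening of $f'$ with $I_{t_{j+1}}$. So its rank is $\min(p,q)$. □

### A.2 Proof of Lemma 2

Write $\nu=\nu_{p,q}$. For $v\in V$, the *slice* $M_v$ is the pencil $h\mapsto M(v\otimes h)$. A *reduction* of $M$ restricts its domain to a subspace $U$ and takes the quotient of its range by a subspace $W$. The cost of the reduction is that of $(U,W)$. We use three facts that follow from the definitions:

- A reduction is a degeneration, and it lowers $\nu$ by at most its cost.
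- $\nu(M)\le d\max_v\nu(M_v)$. To see this, take covers of the slices at a basis of $V$, intersect the $U$'s, and add the $W$'s.
- Transposition exchanges $p$ with $q$, $\dim W$ with $\operatorname{codim}U$, and $\mathrm{Col}$ with $\mathrm{Row}$.

Suppose that the lemma fails, so that $\kappa>0$. The case $t=1$ shows that $\nu(M_v)<\kappa$ for all $v$.

**Claim.** *Let $N$ be obtained from $M$ by reductions, and suppose that all its slices have $\nu\le\delta<\kappa$. Further reductions of total cost at most $6\kappa$ bring all slices down to $\nu\le5\delta/6$.*

Apply the claim $j=\lceil\log_{6/5}d\rceil$ times. The remaining pencil has $\nu<d(5/6)^j\kappa\le\kappa$. Therefore

$$\nu(M)<(6j+1)\kappa\le30\kappa\log d=\nu(M),$$

a contradiction. It remains to prove the claim.

*Step 1: a factorization.* For each pair $(w,u)$, consider the set of $v$ for which $N_v$ has a cover with $\dim W=w$ and $\operatorname{codim}U=u$. These sets are semialgebraic, and the finitely many with $pw+qu\le\delta$ cover $V$. So one of them has nonempty interior.

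A semialgebraic family of nonempty sets has a semialgebraic choice function, and a semialgebraic function on an open set is $C^1$ on a dense open subset (van den Dries, 1998, Chapters 6 and 7). We thus obtain covers $(U(v),W(v))$ of $N_v$, with fixed $w$ and $u$, whose orthogonal projectors are $C^1$ near some point $v_0$.

Transposing if necessary, assume $pw\ge qu$. If $w=0$, then $u=0$. The slices then vanish on an open set, so $N=0$ and there is nothing to prove. Assume $w>0$.

Put $U_0=U(v_0)$ and $W_0=W(v_0)$. Let $\iota(v):U_0\to X$ be the projection onto $U(v)$. Let $\pi(v):Y\to Y/W_0$ be the projection onto $W(v)^\perp$ followed by the quotient map. Then $\iota_0=\iota(v_0)$ is the inclusion, $\pi_0=\pi(v_0)$ is the quotient map, and

$$\pi(v)\,N(v\otimes h)\,\iota(v)=0$$

for all $v$ near $v_0$ and all $h$. Differentiating at $v_0$ in an arbitrary direction $v$ gives

$$\pi_0N(v\otimes h)\iota_0=-(\partial_v\pi)\,N(v_0\otimes h)\,\iota_0-\pi_0\,N(v_0\otimes h)\,(\partial_v\iota).$$

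The map $N(v_0\otimes h)\iota_0$ takes values in $W_0$, and $\pi_0N(v_0\otimes h)$ vanishes on $U_0$. So the reduction $\bar N=\pi_0N\iota_0$, which costs less than $\kappa$, has the form

$$\bar N(v\otimes h)=A(v)B(h)+A'(h)B'(v).\tag{4}$$

Each factor is linear in its argument, and

$$U_0\xrightarrow{B(h)}W_0\xrightarrow{A(v)}Y/W_0,\qquad U_0\xrightarrow{B'(v)}X/U_0\xrightarrow{A'(h)}Y/W_0.$$

We will reduce further until, for each $v$, the first term of (4) takes values in a space of dimension at most $2w/3$ that does not depend on $h$. That space and $\ker B'(v)$ then form a cover of the slice, of cost at most

$$\tfrac23pw+qu\le\tfrac56(pw+qu)\le\tfrac56\delta.$$

*Step 2: nested kernels.* Put $t=\lceil3\kappa/(pw)\rceil$. Since $pw<\kappa$, we have

$$3\kappa\le ptw\le4\kappa.$$

Choose $v_1,\dots,v_t\in V$ such that each space $Y_i=\sum_{j\le i}\operatorname{im}A(v_j)$ has the largest dimension possible for $i$ vectors. A generic choice achieves this for all $i$ at once. With $Y_0=0$, define

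$$K_i=\{z\in W_0:A(v_i)z\in Y_{i-1}\},$$

so that $A(v_i)$ induces an isomorphism $W_0/K_i\cong Y_i/Y_{i-1}$.

We show that $K_i\subseteq K_{i+1}$. For real $s$, consider the map

$$J(s):(z_1,\dots,z_i)\mapsto\sum_{j<i}A(v_j)z_j+A(v_i+sv_{i+1})z_i.$$

Its rank is maximal at $s=0$. Hence $J'(0)$ maps $\ker J(0)$ into $\operatorname{im}J(0)=Y_i$, as otherwise the rank would increase for small $s\ne0$. Every $z\in K_i$ is the last component of a vector in $\ker J(0)$. So $A(v_{i+1})z\in Y_i$, as required.

*Step 3: the case $\dim K_t\ge w/3$.* By the maximality of $\dim Y_t$, every $A(v)$ has rank at most $2w/3$ modulo $Y_{t-1}$. Take the quotient by $Y_{t-1}$. This costs at most $ptw\le4\kappa$, and proves the claim in this case.

*Step 4: the case $\dim K_t<w/3$.* Now $K_i\ne W_0$ for all $i$. Hence the $v_i$ are linearly independent, and $t\le d$. Restrict the domain to $U_1=\bigcap_i\ker B'(v_i)$, at a cost of at most $qtu\le ptw\le4\kappa$. On $U_1$ we have $\bar N(v_i\otimes h)=A(v_i)B(h)$.

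Let $M'(h):U_1\to W_0/K_t$ be induced by $B(h)$. We show that $\bar N$ degenerates to $\mathrm{Col}_t(M')$. Choose subspaces $C_j$ with $Y_i=C_1\oplus\dots\oplus C_i$, and a complement of $Y_t$. Let $\theta_j$ be the projection onto $C_j$, followed by

$$C_j\cong Y_j/Y_{j-1}\cong W_0/K_j\to W_0/K_t.$$

The last map exists by Step 2. Put $P_\eta y=\sum_j\eta^{-j}e_j\otimes\theta_j(y)$. Since $A(v_i)z\in Y_i$, as $\eta\to0$ we have

$$P_\eta A(\eta^iv_i)z=e_i\otimes(z+K_t)+O(\eta).$$

So the substitution $e_i\mapsto\eta^iv_i$, together with $P_\eta$, gives the degeneration.

Since the lemma is assumed to fail, $\nu_{pt,q}(M')<\kappa$. Thus there are subspaces $U_2\subseteq U_1$ and $K_t\subseteq W_2\subseteq W_0$ such that $B(h)U_2\subseteq W_2$ for all $h$, and

$$pt\dim(W_2/K_t)+q\dim(U_1/U_2)<\kappa.$$

It follows that $\dim W_2<w/3+\kappa/(pt)\le2w/3$. Restrict the domain to $U_2$, at a cost below $\kappa$. The first term of (4) now takes values in $A(v)W_2$. The total cost is at most $\kappa+4\kappa+\kappa$, which proves the claim. □

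### A.3 Proof of Theorem 1

Start with weights $p=q=1$. Apply Lemma 2 to the first position, and repeat on $M'$ with its new weights. Let $S$ be the set of positions at which the Col alternative is used.

After $\ell$ steps we are left with a single matrix $T$, and the weights are $p=\prod_{j\in S}t_j$ and $q=\prod_{j\notin S}t_j$. The Col and Row operations compose to $f\mapsto F_S(f)\otimes T$, and $M$ degenerates to this pencil by transitivity. A single matrix can be covered using only its image or only its kernel. Hence

$$\min(p,q)\operatorname{rank}T\ge\nu_{p,q}(T)\ge\frac{\nu_{1,1}(M)}{(30\log d)^\ell}\ge\frac{\rho(M)}{(30\log d)^\ell}.$$

For (2), take the tree tensor $f$ of Lemma 1. The matrix $F_S(f)\otimes T$ has rank at least $\rho(M)/(60\log d)^\ell$, and it is a limit of matrices of the form (1). Rank cannot increase in a limit. So $M$ has at least this rank on some $(g_1\otimes\dots\otimes g_\ell)f$, which is again a tree tensor.

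Finally, a linear matrix on $\mathcal F_L$ is the sum of its restrictions to the $L$ lengths. One of these has maximal rank at least $\rho(M)/L$, and we apply the argument to it. □

### A.4 Proof of Lemma 3

Put $R=\rho(M)$, $K=\lfloor2D/\varepsilon\rfloor$, $H=4K(2\Gamma)^K$ and $\delta=R/H$. Note that $K\ge\max(2,1/\varepsilon)$.

*A point where the rank grows slowly.* Let $r_s$ be the largest rank of $M$ on sums of $s$ elements of $\mathcal T$. Since $0\in\mathcal T$, this sequence is nondecreasing, and it is bounded by $R$. So some $s\in\{0,K,\dots,(H-1)K\}$ satisfies $r_{s+K}-r_s\le\delta$. We have

$$s\le4K^2(2\Gamma)^K\le(8\Gamma)^K.$$

Let $g$ be a sum of $s$ elements that attains $r=r_s$. We show that $r\ge(1-\varepsilon)R$.

Choose bases in which $M(g)=\begin{pmatrix}I_r&0\\0&0\end{pmatrix}$, and split $M(g+h)$ into the corresponding blocks $M_{ij}(h)$. The Schur complement

$$E(h)=M_{22}(h)-M_{21}(h)M_{11}(h)^{-1}M_{12}(h)$$

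is analytic near $h=0$. It satisfies $E(0)=0$ and $\operatorname{rank}E(h)=\operatorname{rank}M(g+h)-r$. Let $E_j(h_1,\dots,h_j)$ be its $j$-th derivative at $0$, a multilinear map.

*The first $K$ derivatives have small rank.* Let $1\le j\le K$ and $h_1,\dots,h_j\in\mathcal T$. By the choice of $s$, the matrix $E(\sum_iz_ih_i)$ has rank at most $\delta$ for all $z$ in a ball around $0$.

The points of this ball where the rank is maximal are dense. Near such a point, the matrix is a product of two analytic matrices with inner dimension at most $\delta$. By the product rule, its derivative $\partial_{z_1}\cdots\partial_{z_j}$ has rank at most $2^j\delta$ there. Letting $z\to0$ gives $\operatorname{rank}E_j(h_1,\dots,h_j)\le2^j\delta$.

Now apply (2) to each argument of $E_j$ in turn. We obtain

$$\operatorname{rank}E_j(h_1,\dots,h_j)\le(2\Gamma)^j\delta\qquad\text{for all }h_1,\dots,h_j\in\mathcal F_L.$$

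*Higher derivatives contribute little.* Choose $h$ with $\operatorname{rank}M(g+h)=R$. The columns of the matrices $E_j(h,\dots,h)$, for $1\le j\le K$, span a space of dimension at most

$$2(2\Gamma)^K\delta=R/(2K)\le\varepsilon R/2.$$

Let $\Pi$ be a projection with this space as its kernel. Multiply the lower block row of $M(g+zh)$ by $\Pi$. The resulting matrix has entries of degree at most $D$ in $z$. Its rank $R'$ over $\mathbb R(z)$ satisfies $R-\varepsilon R/2\le R'\le R$. Its Schur complement is $\Pi E(zh)$, which has rank $R'-r$ and is divisible by $z^{K+1}$.

Take a nonzero minor of order $R'-r$ of this complement, and multiply it by $\det M_{11}(zh)$. The product is a nonzero minor of order $R'$ of the whole matrix. It is therefore a nonzero polynomial of degree at most $DR$ that is divisible by $z^{(K+1)(R'-r)}$. Hence

$$R'-r\le DR/(K+1)\le\varepsilon R/2,$$

and $r\ge(1-\varepsilon)R$. □

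### A.5 Proof of Theorem 2

We have $8\Gamma\le16L(60\log d)^L\le(1000\log d)^L$. A sum of functions is computed by the disjoint union of their grammars. So the function $g$ of Lemma 3 is computed by a WCFG with at most $n-1$ states.

Add new states to reach exactly $n$, and call one of them $\bot$. Give each new state the single rule that rewrites it to $\bot\bot$ with weight one. The new states derive no string. We can therefore choose the start weight of $\bot$, and the weights of $i\to\bot\bot$ for the old states $i$, so that all sums in the definition of a PCFG equal one. These weights may be negative, and they do not change $g$.

Thus $g$ is computed by a point in the affine hull of the PCFG with $n$ states. Some minor of $M(g_G)$ of order at least $(1-\varepsilon)\rho(M)$ is nonzero at this point. The minor is a polynomial in the weights of $G$. So its zero set has measure zero, both in that affine hull and in the space of all WCFG. □

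### A.6 Proof of Lemma 4

*The grammar.* The functions $Z_{1,e}$ are given by terminal rules. Every $m>1$ in $\mathcal M$ is a sum $m'+m''$ of two elements of $\mathcal M$, and we fix one such decomposition. For $|x|=m'$ we have $c(xy)=c(x)+(d+1)^{m'}c(y)$. Hence

$$Z_{m,e}=\sum_{j=0}^e\binom ej(d+1)^{m'j}\,Z_{m',e-j}\,Z_{m'',j}.\tag{5}$$

These equations give the binary rules.

*Selectors.* Let $\mathcal U$ be a set of at most $dB$ strings of a common length $\ell\le L$, and let $u\in\mathcal U$. Write $\ell$ in base $B$, and cut the positions accordingly into at most $k$ pieces with lengths in $\mathcal M$.

On each piece, at most $dB$ codes occur in $\mathcal U$. Take a polynomial of degree less than $dB$ that is $1$ on the code of the piece of $u$ and $0$ on the others. The concatenation product of these polynomials is supported on length $\ell$, equals $1$ at $u$, and vanishes on $\mathcal U\setminus\{u\}$. We call it a *selector*. It is a combination of products of at most $k$ functions $Z_{m,e}$.

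*Interpolation.* Each product is supported on one length, so different lengths can be treated separately. We show by induction on $j$ that $k(j+1)$ factors suffice for a set $\mathcal S$ of at most $B^j$ strings of one length. For $j=0$, a selector does this.

Let $j\ge1$. Call a prefix *heavy* if it is empty, or if more than $B^{j-1}$ strings of $\mathcal S$ begin with it. There are at most $B$ heavy prefixes of each length. The *exit* of $x\in\mathcal S$ is its shortest prefix that is not heavy. It exists because $x$ itself is not heavy.

Write $x=uy$, where $u$ is the exit of $x$. Let $\mathcal U$ consist of the one-symbol extensions of the heavy prefixes of length $|u|-1$. Then $|\mathcal U|\le dB$, so $u$ has a selector $\phi$ in $\mathcal U$. At most $B^{j-1}$ suffixes follow $u$ in $\mathcal S$. By induction, some $\psi$ with at most $kj$ factors, supported on length $|y|$, is $1$ at $y$ and $0$ at the other suffixes. If $y$ is empty, omit $\psi$.

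The product $\phi\psi$ equals $1$ at $x$. It vanishes at every other string of $\mathcal S$ whose exit has length at least $|u|$, because such a string has its prefix of length $|u|$ in $\mathcal U$. When $\mathcal S$ is ordered by exit length, these products form a triangular system with unit diagonal. So they span $\mathbb R^{\mathcal S}$. □

### A.7 Proof of Theorem 3

Take $k=\lceil4C/\gamma\rceil$, $k'=k(k+1)$ and $B=\lfloor n^{C/k}\rfloor+1$. Then $B^k>n^C\ge L$ and $B^2\le4n^{\gamma/2}$.

*Case (a).* We have $|\Delta|\le4kn^{1-\gamma/2}$. For a function $\phi$ on nonempty strings over $\Delta$ of length at most $k'$, define

$$\Psi(\phi)=\sum_{a_1\cdots a_j}\phi(a_1\cdots a_j)\,Z_{a_1}\cdots Z_{a_j}.$$

The map $\Psi$ is linear. By Lemma 4, the functions $\Psi(\phi)$ take all possible values on the strings that $M$ reads. So $M\circ\Psi$ is an observable matrix of degree $D$ over the alphabet $\Delta$, and $\rho(M\circ\Psi)=\rho(M)$.

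By Lemma 3, some $\phi$ satisfies $\operatorname{rank}M(\Psi(\phi))\ge(1-\varepsilon)\rho(M)$ and is computed by a WCFG with at most

$$2k'|\Delta|\,(1000\log|\Delta|)^{2Dk'/\varepsilon}$$

states. This grammar gives weight zero to strings longer than $k'$.

Add to it the $|\Delta|$ states of Lemma 4. Replace each terminal rule $i\to a$ of weight $\omega$ by giving $i$ a copy of the rules of the state $a$, multiplied by $\omega$. The new grammar computes $\Psi(\phi)$. It has $n^{1-\gamma/2}(\log n)^{O(1)}$ states, with constants that depend only on $C,D,\gamma,\varepsilon$. For large $n$ this is at most $n-1$, and the argument of Section A.5 completes the proof.

*Case (b).* We reduce to single strings by the standard device of leading terms. By Gaussian elimination, we may assume that the statistics $s_1,\dots,s_N$ are nonzero and have distinct leading strings $x_1,\dots,x_N$. Here the leading string of a statistic is the string of largest code that has a nonzero coefficient.

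Lemma 4 gives combinations $h_1,\dots,h_N$ of products of at most $k'$ factors, with $h_i(x_j)$ equal to $1$ if $i=j$ and $0$ otherwise. For $\tau>0$, put $h_i^\tau(x)=\tau^{c(x)}h_i(x)$. As $\tau\to\infty$, the matrix

$$\big(\tau^{-c(x_j)}s_j(h_i^\tau)\big)_{i,j}$$

tends to a diagonal matrix with nonzero diagonal. Fix a $\tau$ for which it is invertible. Combinations of the $h_i^\tau$ then give the statistics all possible values.

For $b\ge0$ and $b+m\le L$, define

$$Z_{b,m,e}(x)=\tau^{(d+1)^bc(x)}Z_{m,e}(x).$$

The index $b$ records the number of symbols that precede the factor. These functions satisfy (5), with index $b$ on the left factor and $b+m'$ on the right factor. So they are the inside functions of a WCFG with at most $L|\Delta|\le4kn^{1-\gamma/2}$ states.

On strings of length at most $L$, each $h_i^\tau$ is a combination of products of at most $k'$ of these functions. The proof of case (a) now applies, with the triples $(b,m,e)$ as the new alphabet. □

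## References

Raphaël Bailly, François Denis, and Liva Ralaivola. 2009. Grammatical inference as a principal component analysis problem. In *ICML*.

Raphaël Bailly, Xavier Carreras, Franco M. Luque, and Ariadna Quattoni. 2013. Unsupervised spectral learning of WCFG as low-rank matrix completion. In *EMNLP*, pages 624–635.

Markus Bläser, Gorav Jindal, and Anurag Pandey. 2018. A deterministic PTAS for the commutative rank of matrix spaces. *Theory of Computing*, 14.

Jack W. Carlyle and Azaria Paz. 1971. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5.

Shay B. Cohen, Karl Stratos, Michael Collins, Dean P. Foster, and Lyle Ungar. 2012. Spectral learning of latent-variable PCFGs. In *ACL*.

Lou van den Dries. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

Klim Efremenko, Ankit Garg, Rafael Oliveira, and Avi Wigderson. 2018. Barriers for rank methods in arithmetic complexity. In *ITCS*.

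Michel Fliess. 1974. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 53.

Marc Fortin and Christophe Reutenauer. 2004. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Séminaire Lotharingien de Combinatoire*, 52.

Ankit Garg, Visu Makam, Rafael Oliveira, and Avi Wigderson. 2019. More barriers for rank methods, via a "numeric to symbolic" transfer. In *FOCS*.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. 2009. A spectral algorithm for learning hidden Markov models. In *COLT*.

Daniel Hsu, Sham M. Kakade, and Percy Liang. 2012. Identifiability and unmixing of latent parse trees. In *NIPS*.

Nutan Limaye, Guillaume Malod, and Srikanth Srinivasan. 2016. Lower bounds for non-commutative skew circuits. *Theory of Computing*, 12.

Nutan Limaye, Srikanth Srinivasan, and Sébastien Tavenas. 2021. Superpolynomial lower bounds against low-depth algebraic circuits. In *FOCS*.

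Jack T. Parley, Francesco Cagnetta, and Matthieu Wyart. 2026. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065.

Ran Raz. 2026. Exponential lower bounds for non-commutative circuits. arXiv:2612.06725.
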